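# How Many Polar Decompositions Does Singular Value Thresholding Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Osher compute the singular value thresholding (SVT) of an $m\times n$ matrix, $m\ge n$, by two Newton iterations, each of which amounts to a polar decomposition of order $n$. We determine how much of this can be saved in exact arithmetic. In our model, arithmetic, comparisons and scalar roots are free, and an exact polar decomposition, sign function or square root of order $N$ costs $N$. Suppose that $r$ singular values exceed the threshold and $32\le r\le n-32$. Then the optimal cost on generic inputs is exactly $n+r$, and an algorithm that makes a single call needs order $2n$. The result extends to piecewise rational shrinkage rules whose pieces are distinct up to reflection and each contain sufficiently many singular values. For these, the optimal cost is the total length of a Huffman code for the pieces, plus the number of singular values on pieces that are not odd functions. The lower bounds persist for algorithms that reach arbitrarily high accuracy in a bounded number of steps.

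## 1 Introduction

Singular value thresholding (SVT) [7] is the proximal map of the nuclear norm, and many methods for low-rank matrix recovery evaluate it at every step. Let $Y\in\mathbb R^{m\times n}$, $m\ge n$, have the singular value decomposition (SVD) $Y=\sum_i\sigma_iu_iv_i^T$. For a threshold $\tau>0$,

$$\mathcal D_\tau(Y)=\sum_i\max(\sigma_i-\tau,0)\,u_iv_i^T .$$

We write $r$ for the rank of $\mathcal D_\tau(Y)$.

The polar factor $\operatorname{pol}(Y)=\sum_iu_iv_i^T$ can be computed by fast matrix iterations [1, 15]. This has led several authors to reduce SVT to polar decompositions.

- Cai and Osher [8] compute the polar decomposition $Y=WZ$ by one Newton iteration. A second one gives $\mathcal P_\tau(Z)=\frac12(Z+\tau I-|Z-\tau I|)$, where $|Z-\tau I|$ is the symmetric polar factor of $Z-\tau I$. The output is $Y-W\mathcal P_\tau(Z)$.
- Cesista [9] and Su [23] express the clipped matrix $Y-\mathcal D_\tau(Y)$ through polar factors. One of Su's formulas uses two independent calls; see [22, Appendix C.4].
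- Becker [5] reports large speedups on GPUs from the two-call formula
$$\mathcal D_\tau(Y)=\tfrac12\big(Y-\tau\operatorname{pol}(Y)\big)\big(I+\operatorname{pol}(Y^TY-\tau^2I)\big).\tag{1}$$

In this paper, we ask whether the second call can be avoided or made smaller. We treat the calls as exact, charge $N$ for a call of order $N$, and charge nothing for arithmetic, comparisons or scalar roots. The algorithm of [8] and formula (1) then cost $2n$. Our results are as follows.

1. SVT can be computed at cost $n+r$. If $32\le r\le n-32$, every algorithm pays at least $n+r$ on almost every input, and an algorithm with a single call needs order $2n$.
2. Consider a rule with $b\ge2$ rational pieces, distinct up to the reflection $g(x)\mapsto-g(-x)$. If every piece contains at least $2^{2b+1}$ singular values, the optimal cost on generic inputs is given by a Huffman code (Theorems 1 and 2).
3. For such a rule and large $n$, the worst-case number of calls of order at most $n$ is exactly $\lceil\log_2\beta\rceil$, where $\beta$ counts the pieces and their distinct reflections. In particular, firm thresholding takes no more calls than SVT, although it has two thresholds.
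4. Under the same hypotheses, an approximate algorithm that undercuts the optimal cost needs unboundedly many steps as its error tends to zero. A matrix program for SVT with one polar decomposition needs $\log_2\log(1/\epsilon)-O(1)$ further products or inversions for relative error $\epsilon$, on suitable large inputs.

We know of no earlier lower bound in this model. The closest result is the transfer principle of [11]. It gives $2^r\binom nr$ critical points for the distance to the matrices with $r$ singular values equal to $\tau$. A call of order $N$ has algebraic degree at most $2^N$, so counting degrees suggests the bound $r+\log_2\binom nr$. That quantity never exceeds $n\log_23$, and the count does not allow for free scalar roots. We therefore follow the Galois group itself. Galois groups have been used to rule out exact algorithms in geometry [3, 4]. Here we also need a theorem from Babai's work on graph isomorphism [2].

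The algorithms are variants of spectral divide and conquer [20]. Isolating the dominant subspace by a polar iteration appears in [17], and a polar decomposition of a small core matrix is used for SVT in [21]. Our main contribution is the lower bound.

Section 2 gives the model and the algorithms, first for SVT and then for general rules. Section 3 proves the lower bounds. Section 4 discusses a consequence for the SVD and the limits of the model.

## 2 Algorithms

### 2.1 Cost of an algorithm

An *algorithm* starts from the entries of $Y$ and finitely many real constants, and stops after finitely many steps. Arithmetic operations, comparisons and real $q$th roots of scalars are free. Hence so are matrix products, inversions, and QR and Cholesky factorizations.

A *call of order $N$* takes a real $N\times N$ matrix $A$ with no eigenvalue in $(-\infty,0]$ and returns its principal square root. The matrix $A$ may be built from all earlier results. The *cost* of a run is the sum of the orders of its calls.

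One call of order $N$ gives $\operatorname{pol}(M)=M(M^TM)^{-1/2}$ for a matrix $M$ with $N$ independent columns. It also gives $\operatorname{sign}(M)=M(M^2)^{-1/2}$ or $\mathcal P_\tau(Z)$ for matrices of order $N$. Null spaces can be split off for free. Our lower bounds allow all these calls, while our algorithms use only polar decompositions.

Throughout, $Y$ has full column rank and no singular value at a threshold. Such singular values can be removed by computing null spaces.

### 2.2 Algorithm for SVT

We perform the two stages of [8] in the opposite order. The polar factor is then needed only on the part of $Y$ that survives thresholding.

**Algorithm 1:** SVT at cost $n+r$.
**Input:** $Y$, $\tau$. **Output:** $\mathcal D_\tau(Y)$.

1. Compute $T=\operatorname{pol}(Y^TY-\tau^2I)$.
2. Find an orthonormal basis $B\in\mathbb R^{n\times r}$ of the range of $I+T$.
3. Compute the thin QR factorization $YB=QR$, and $W=\operatorname{pol}(R)$.
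4. Return $(YB-\tau QW)B^T$.

The columns of $B$ span the $v_i$ with $\sigma_i>\tau$. Thus $YBB^T$ and $QWB^T$ are the sums of $\sigma_iu_iv_i^T$ and $u_iv_i^T$ over these indices, and the output is correct.

### 2.3 Algorithm for piecewise rational rules

Remove finitely many breakpoints from $(0,\infty)$, and group the remaining open intervals into nonempty sets $J_1,\dots,J_b$, where $b\ge2$. A *rule* is a function $f$ that equals a real rational function $f_j$ on $J_j$, with no pole there. Put $g^*(x)=-g(-x)$. We assume

$$f_j\ne f_l\quad\text{and}\quad f_j\ne f_l^*\qquad(j\ne l).\tag{2}$$

The task is to compute $\mathcal F(Y)=\sum_if(\sigma_i)u_iv_i^T$. Rules of this kind arise from nonconvex penalties in matrix completion [19].

An index $i$ is in *class $j$* if $\sigma_i\in J_j$, and $n_j$ is the size of class $j$. Let $\chi_j=0$ if $f_j$ is odd and $\chi_j=1$ otherwise. Define

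$$s=\sum_j\chi_jn_j,\qquad H=\min\Big\{\sum_jn_j\ell_j:\ \ell_j\in\mathbb Z_{\ge0},\ \sum_j2^{-\ell_j}\le1\Big\},\qquad \beta=\sum_j2^{\chi_j}.\tag{3}$$

The constraint in (3) is Kraft's inequality, and $H$ is the total length of a Huffman code [16]. For SVT the pieces are $0$ and $x-\tau$. If $0<r<n$, then $H=n$, $s=r$ and $\beta=3$.

**Theorem 1** *The matrix $\mathcal F(Y)$ can be computed by polar decompositions of total order at most $H+s$. It can also be computed by at most $\lceil\log_2\beta\rceil$ polar decompositions of order at most $n$.*

*Proof.* The counts $n_j$ are free, since they follow from the inertias of $Y^TY-a^2I$ at the breakpoints $a$. Given lengths $\ell_j$ satisfying Kraft's inequality, take a full binary tree in which leaf $j$ has depth at most $\ell_j$. At each node we compute an orthonormal basis $B$ for the $v_i$ whose classes lie below that node. At the root, $B=I$.

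At an internal node, choose a polynomial $p$ such that $p(x^2)$ is positive on the $J_j$ of the left subtree and negative on those of the right subtree. A signed product of factors $x^2-a^2$ will do. Compute $T=\operatorname{pol}(p(B^TY^TYB))$. The ranges of $B(I+T)$ and $B(I-T)$ are the subspaces of the two children.

At leaf $j$, factor $YB=QR$. If $f_j$ is odd, write $f_j(x)=xg(x^2)$ with $g$ rational. The contribution of class $j$ is then $YB\,g(R^TR)B^T$, which is free. Otherwise compute the polar decomposition $R=WZ$. The contribution is $QWf_j(Z)B^T$.

The cost is at most $\sum_jn_j(\ell_j+\chi_j)$, which proves the first claim. For the second, take $\ell_j=\lceil\log_2\beta\rceil-\chi_j$. These lengths satisfy Kraft's inequality, and all calls occur at depths less than $\lceil\log_2\beta\rceil$. The calls at one depth have total order at most $n$, so they can be merged into one block diagonal call. □

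## 3 Lower Bounds

Let $\mathbb F$ be the field generated by the constants of an algorithm, the breakpoints, and the coefficients of the $f_j$. We call $Y$ *generic* if its entries are algebraically independent over $\mathbb F$. Since $\mathbb F$ is countable, almost every $Y$ is generic.

The algorithm of [8] also deflates the singular values near $\tau$. To cover this, we may let an algorithm request individual singular values of $Y$ for free. Their singular vectors are then free as well. Deflation is allowed only where we mention it.

**Theorem 2** *Suppose that an algorithm returns $\mathcal F(Y)$ on a generic input $Y$.*

- *If every $n_j\ge2^{2b+1}$, the cost is at least $H+s$.*
- *If every $n_j\ge1$, the cost is at least $H+s-2^{2b+1}$.*

*The same bounds hold with deflation, when $n_j$ counts only the singular values that were not requested.*

In Section 3.1 we describe the symmetries of the singular values that a correct algorithm must destroy. In Section 3.2 we show that a payment of $t$ per singular value buys at most $t$ binary decisions about each. In Section 3.3 we assemble these decisions into a code.

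### 3.1 Reformulation by Galois groups

Let $Y$ be generic and $K=\mathbb F(Y)$. The polynomial $\det(x^2I-Y^TY)$ has the $2n$ distinct roots $\pm\sigma_i$. Its Galois group over $K$ acts on them by signed permutations.

A *cell* is a nonempty set $C$ of indices together with a group $\Pi_C$ of signed permutations that fix $\sigma_i$ for $i\notin C$. There are two kinds.

- For a *free* cell, $\Pi_C$ is generated by the even permutations of $\{\sigma_i:i\in C\}$ and the changes of two signs within $C$.
- For an *oriented* cell, $\Pi_C$ consists of the even permutations of $\{\varepsilon_i\sigma_i:i\in C\}$, for some fixed signs $\varepsilon_i$.

In both cases $\Pi_C$ induces the alternating group $\operatorname{Alt}(C)$ on $C$. If $|C|\ge5$, then

$$\text{a normal subgroup of }\Pi_C\text{ that moves some index equals }\Pi_C.\tag{4}$$

Indeed, the subgroup maps onto the simple group $\operatorname{Alt}(C)$, which settles the oriented case. In the free case, take an element of the subgroup over a 3-cycle $(i\,j\,k)$, and a fourth index $l$. Its commutator with the sign change on $\{i,l\}$ is the sign change on $\{i,j\}$. This proves (4). In particular, $\Pi_C$ is perfect.

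**Lemma 1** *The Galois group of $\det(x^2I-Y^TY)$ over $K$ contains the group of the free cell $\{1,\dots,n\}$.*

*Proof.* We may regard the entries of $Y$ as indeterminates. We may also replace $\mathbb F$ by $\mathbb C$, since this can only shrink the Galois group.

The variety $\mathcal V=SO(m,\mathbb C)\times\mathbb C^n\times SO(n,\mathbb C)$ is irreducible. The image of $(U,x,V)\mapsto U\operatorname{diag}(x)V^T$, with an $m\times n$ diagonal factor, contains all real matrices. Hence $\mathbb C(Y)$ embeds in the function field of $\mathcal V$, where the roots are $\pm x_i$.

Two kinds of automorphism of $\mathcal V$ preserve $Y$. One applies the same even permutation to the $x_i$ and to the first $n$ columns of $U$ and $V$. The other negates two of the $x_i$ and the corresponding columns of $U$. These induce the stated group. That group is normal in the group of all signed permutations, so the labelling of the roots does not matter. □

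**Lemma 2** *Let $|C|\ge5$, and suppose that every element of $\Pi_C$ is induced by an automorphism over $K$ that fixes $\mathcal F(Y)$. Then $C$ lies in a single class $j$. If $\chi_j=1$, then $C$ is oriented.*

*Proof.* By Lemma 1 the $\sigma_i$ are conjugate over $K$. If one were algebraic over $\mathbb F$, all would be, and so would $\|Y\|_F^2$. Hence each is transcendental over $\mathbb F$.

The entries of $\mathcal F(Y)$ lie in $K(\sigma_1,\dots,\sigma_n)$. Let $\gamma$ fix them, and let $\gamma\sigma_i=\varepsilon\sigma_{i'}$, where $i$ is in class $j$ and $i'$ is in class $j'$. The matrix $Y^T\mathcal F(Y)$ acts on the $\sigma_i^2$-eigenspace of $Y^TY$ as the scalar $\sigma_if_j(\sigma_i)$. Applying $\gamma$ gives

$$f_{j'}(\sigma_{i'})=\varepsilon f_j(\varepsilon\sigma_{i'}).$$

By transcendence, this is an identity of rational functions. By (2), $j=j'$, and $f_j$ is odd if $\varepsilon=-1$. It remains to note that $\Pi_C$ is transitive on $C$, and that it changes signs when $C$ is free. □

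Now fix the run on $Y$. Let $L/K$ be a finite Galois extension containing the $\sigma_i$, all computed numbers, and all roots mentioned below. Let $\Gamma_0\le\operatorname{Gal}(L/K)$ be the subgroup fixing the deflated singular values, and let $\varphi$ be its action on the $\pm\sigma_i$. Let $\mathcal I$ be the free cell of undeflated indices. Lemma 1 gives

$$\Pi_{\mathcal I}\le\varphi(\Gamma_0).\tag{5}$$

Starting from $\Gamma_0$, we maintain a subgroup $\Gamma$ that fixes every number computed so far.

*Arithmetic, comparisons and deflation* leave $\Gamma$ unchanged.

*For a root $a^{1/q}$*, replace $\Gamma$ by the kernel of its action on the roots of $x^q-a$. The quotient is solvable, so the kernel contains a term of the derived series of $\Gamma$. Hence $\varphi(\Gamma)$ keeps all its perfect subgroups.

*For a call on $A$*, let $S$ be the set of eigenvalues of $R=A^{1/2}$. Then $|S|\le N$ and $S\cap(-S)=\emptyset$. By Hermite interpolation, $R$ is a polynomial in $A$ with coefficients in $\mathbb Q(S)$, so its entries are algebraic over $K$. The group $\Gamma$ acts on $X=S\cup(-S)$, and we replace it by the setwise stabilizer $\Gamma_S$.

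This stabilizer fixes $R$. For $\gamma\in\Gamma_S$, the matrix $R'=\gamma R$ is a square root of $A$ with spectrum $S$, and

$$R(R-R')+(R-R')R'=0.$$

The spectra of $R$ and $-R'$ are disjoint, so this Sylvester equation forces $R'=R$.

### 3.2 Effect of a call on one cell

We use two known results on permutation groups.

**(A)** [2, Theorem 1.3.1(a)] Suppose that a transitive permutation group of degree $d$ has a homomorphism onto $\operatorname{Alt}(c)$, where $c>\max\{8,2+\log_2d\}$. Then the image of a point stabilizer is a proper subgroup.

**(B)** [10, Theorem 5.2A] For $c\ge9$, a proper subgroup of $\operatorname{Alt}(c)$ of index less than $\binom c2$ is the stabilizer of a point.

The proof of (A) in [2] relies on the classification of finite simple groups.

**Lemma 3** *Let a transitive permutation group on $\Delta$ have a homomorphism $\alpha$ onto $\operatorname{Alt}(C)$, where $|C|\ge9$ and $|\Delta|<\binom{|C|}2$. Then there is an equivariant map $\Delta\to C$, and its fibres have equal size.*

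*Proof.* Since $\binom{|C|}2<2^{|C|-2}$, (A) applies. The stabilizer of $x\in\Delta$ therefore has a proper image, of index at most $|\Delta|$. By (B), this image fixes some $i\in C$. The map $gx\mapsto\alpha(g)i$ is well defined and equivariant. Transitivity makes its fibres equal in size. □

The next two lemmas share the following setting. We have an integer $t\ge1$, a cell $C$ with $|C|\ge\max\{9,4t+1\}$, and a finite group $G$ with a homomorphism $\varphi$ onto $\Pi_C$. The group acts on a disjoint union $\bigsqcup_{i\in C}X_i$, where each $X_i$ consists of $t$ pairs $\pm x$. The action commutes with negation and permutes the $X_i$ as $\varphi$ permutes $C$.

We call $\Omega_i=X_i\sqcup\{\pm\sigma_i\}$ the *fibre* over $i$. In the proofs we replace $G$ by the group it induces on $\Omega=\bigsqcup_i\Omega_i$.

**Lemma 4** *The fibres can be identified with one set $E$, by means of elements of $G$, so that $G$ contains the map $(i,x)\mapsto(\pi i,x)$ of $\Omega=C\times E$ for every $\pi\in\operatorname{Alt}(C)$.*

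*Proof.* Call $g\in G$ a *pure $q$-cycle* if it has order $q$, induces a $q$-cycle on $C$, and fixes pointwise all fibres outside that cycle.

Choose an odd prime $p$ with $t<p\le2t+1$, and let $e=2^{t+1}t!$. An element that preserves a fibre acts on it with order dividing $e$, and $p$ does not divide $e$. Thus, if $g$ induces a $p$-cycle on $C$, then $g^e$ is a pure $p$-cycle. So every $p$-element subset of $C$ supports a pure $p$-cycle.

Since $|C|\ge2p-1$, there are two pure $p$-cycles whose supports share exactly one index. Use their powers to identify the fibres over their supports with the shared fibre. Both then change only the index, so their commutator is a pure 3-cycle $h$. Say it lies over $(a\,u\,v)$.

We now make the final identification. Identify the fibres over $a,u,v$ by the powers of $h$. For every other $z\in C$, take a pure $p$-cycle $g_z$ that sends $a$ to $z$ and avoids $u,v$, and identify $\Omega_z$ with $\Omega_a$ through $g_z$. Then $g_zhg_z^{-1}$ is the map $(i,x)\mapsto(\pi i,x)$ for $\pi=(z\,u\,v)$. These 3-cycles and $(a\,u\,v)$ generate $\operatorname{Alt}(C)$. □

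We call the maps in Lemma 4 *standard*.

**Lemma 5** *Let $S$ contain one point from each pair in $\bigsqcup_iX_i$, and let $G_S$ be its stabilizer. Then $C$ can be partitioned into cells $C'$ with $\Pi_{C'}\le\varphi(G_S)$, as follows.*

- *If $C$ is oriented, there are at most $2^t$ new cells, all oriented.*
- *If $C$ is free, there are $y$ free and $z$ oriented new cells, with $y+2z\le2^t$.*

*Proof.* In the coordinates of Lemma 4, write $S\cap X_i=\{i\}\times S_i$. The *pattern* $S_i$ takes at most $2^t$ values. A standard map that only permutes indices with the same pattern preserves $S$. Hence the indices with a given pattern form an oriented cell whose group lies in $\varphi(G_S)$. This proves the first case.

Let $C$ be free, and label its indices $1,2,\dots$. Write an element preserving every fibre as a tuple $(g_i)$ of permutations of $E$. Choose such an element $g$ that negates exactly $\sigma_1$ and $\sigma_2$. With the standard map $\pi=(1\,3\,4)$, put $h=g^{-1}\pi g\pi^{-1}$. Its components are $h_i=g_i^{-1}g_{\pi^{-1}i}$. They are trivial outside $\{1,3,4\}$, and $\theta=h_1$ exchanges the two points of $E$ that represent $\pm\sigma_i$.

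Repeating this operation with $h$ and $(1\,5\,6)$ gives the tuple with $\theta^{-1}$ at index 1, $\theta$ at index 5, and the identity elsewhere. Conjugating by standard maps and multiplying, we obtain

$$(\theta^{a_i})_{i\in C}\in G\qquad\text{whenever }\sum_ia_i=0.\tag{6}$$

Now let $x=(\theta^{a_i})$ with arbitrary integers $a_i$. For every standard $\pi$, (6) gives

$$x\pi x^{-1}=(\theta^{\,a_i-a_{\pi^{-1}i}})_{i\in C}\;\pi\in G.$$

Also $x$ commutes with the elements in (6). We may therefore change the identification of each fibre by any power of $\theta$, and both Lemma 4 and (6) remain true. Do so in such a way that at most one pattern from each $\theta$-orbit occurs.

Partition $C$ by pattern. If a pattern is fixed by $\theta$, the elements (6) supported on its indices preserve $S$. They supply all changes of two signs, so these indices form a free cell. Any other pattern gives an oriented cell, and its $\theta$-orbit uses at least two of the $2^t$ patterns. □

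### 3.3 Proof of Theorem 2

Along the run we maintain a partition of $\mathcal I$. Each part $C$ has an integer *depth* $d_C\in[0,b+1]$ and a positive *weight* $w_C$. A part of depth $b+1$ is called *paid*. Every other part is a cell, with

$$w_C=2^{-d_C}\ \text{ if it is free},\qquad w_C=2^{1-d_C}\ \text{ if it is oriented}.$$

Such a cell is *live* if $|C|>2^{b+1}$, and *small* otherwise. We keep three invariants:

- (I1) $\Pi_C\le\varphi(\Gamma)$ for every live cell $C$.
- (I2) $\sum_Cw_C\le1$.
- (I3) $\sum_Cd_C|C|$ is at most the cost incurred so far.

By (5), they hold initially for the single free cell $\mathcal I$ of depth 0. Steps other than calls preserve them, because the groups of live cells are perfect. From (I2),

$$\sum_{C\text{ not paid}}(b+1-d_C)\le\sum_{C\text{ not paid}}2^{b-d_C}\le2^b.\tag{7}$$

**Processing a call.** Consider a call of order $N$ on $A$, with $S$ and $X$ as in Section 3.1. Let $G\le\Gamma$ be the preimage under $\varphi$ of the direct product of the groups of the live cells. By (I1), $G$ maps onto this product. Write $\varphi_C:G\to\Pi_C$ and $\alpha_C:G\to\operatorname{Alt}(C)$ for the resulting surjections.

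The group $G$ permutes the distinct eigenvalues of $A$, of which there are at most $N$. For an orbit $\Delta$, let $G_{(\Delta)}$ be its pointwise stabilizer. We say that $\Delta$ *sees* the live cell $C$ if $\alpha_C(G_{(\Delta)})=1$, that is, if $\alpha_C$ factors through the action on $\Delta$.

We first dispose of the orbits that do not see $C$. For such an orbit, (4) gives $\varphi_C(G_{(\Delta)})=\Pi_C$. The commutator subgroup of $G_{(\Delta)}$ still maps onto the perfect group $\Pi_C$. It fixes both square roots of every point of $\Delta$, because $G_{(\Delta)}$ acts on these roots by sign changes.

If two normal subgroups map onto a perfect group, so does their intersection, since it contains their commutator. Intersect the commutator subgroups just described with the kernels of $\varphi_{C'}$ for all live $C'\ne C$. We obtain a subgroup $\Gamma_C$ such that

$$\varphi(\Gamma_C)=\Pi_C,\quad\text{and }\Gamma_C\text{ fixes each }x\in X\text{ for which the orbit of }x^2\text{ does not see }C.\tag{8}$$

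Next, let $\Delta$ see at least one live cell, and let $C$ be a largest cell that it sees. There are two cases.

*Case 1: $|\Delta|\ge2^b|C|$.* We declare every cell seen by $\Delta$ paid, and leave its weight unchanged. By (7), this increases the sum in (I3) by at most $2^b|C|\le|\Delta|$.

*Case 2: $|\Delta|<2^b|C|$.* Since $|C|\ge2^{b+1}+1\ge9$, we have $|\Delta|<\binom{|C|}2$. Lemma 3 gives an equivariant map $\Delta\to C$ with fibres of size less than $2^b$.

In Case 2, $\Delta$ sees no other live cell $C'$. Indeed, $\ker\alpha_C$ preserves the fibres, so the order of the group it induces on $\Delta$ has no prime factor above $2^b$. If $\Delta$ saw $C'$, that group would map onto $\operatorname{Alt}(C')$. But the order of $\operatorname{Alt}(C')$ is divisible by a prime in $(2^b,2^{b+1}]$.

Now take a live cell $C$ that was not paid in Case 1. The orbits that see it see no other cell. Their union has size $t|C|$ for an integer $t\ge0$, and it maps equivariantly to $C$ with fibres of size $t$.

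- If $t=0$, then $\Gamma_C\le\Gamma_S$ by (8), and we leave $C$ unchanged.
- If $d_C+t\ge b+1$, we declare $C$ paid and keep its weight.
- Otherwise $1\le t\le b$, so $|C|\ge\max\{9,4t+1\}$. Apply Lemma 5 to $\Gamma_C$, with $X_i$ the set of square roots of the eigenvalues over $i$. Replace $C$ by the resulting cells, each of depth $d_C+t$. By (8), their groups lie in $\varphi(\Gamma_S)$. By Lemma 5, their weights sum to at most $w_C$.

In each case the sum in (I3) grows by at most $t|C|$. No orbit has been charged twice, so the total growth is at most $N$. All three invariants are preserved.

**The end of the run.** The final group $\Gamma$ fixes the output. By Lemma 2, each live cell lies in one class $j$, and it is oriented if $\chi_j=1$.

For each class $j$ that contains a live cell, choose one of least depth. Call this depth $\delta_j$, and write the weight of the chosen cell as $2^{-e_j}$. Then $e_j\ge0$ and $\delta_j\ge e_j+\chi_j$. For the other classes, put $\delta_j=b+1$.

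If every part is a chosen cell, then every class has one. In that case (I2) and (I3) give

$$\text{cost}\ge\sum_jn_j(e_j+\chi_j)\ge H+s,$$

and we are done.

Suppose instead that some part is not chosen. An index of class $j$ has depth at least $\delta_j$ unless it lies in a small cell. Small cells have at most $2^{b+1}$ indices, so (I3) and (7) give

$$\text{cost}\ge\sum_jn_j\delta_j-2^{2b+1}.\tag{9}$$

The chosen weights sum to less than 1. Give the classes without a live cell exponents $e_j$ so large that $\sum_j2^{-e_j}<1$ still holds. As long as this sum is below 1, lowering a largest exponent by one keeps it at most 1. Repeat until it equals 1, and call the resulting exponents $\ell_j$. They are the leaf depths of a full binary tree with $b$ leaves, so $\ell_j\le b-1$.

It follows that $\delta_j\ge\ell_j+\chi_j$ for all $j$. The inequality is strict for every class without a live cell, and for every class whose exponent was lowered. At least one exponent was lowered. Hence (9) gives

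$$\text{cost}\ge H+s+\min_jn_j-2^{2b+1},$$

which proves both claims. □

### 3.4 The number of calls

**Corollary 1** *Let $Y$ be generic and $32\le r\le n-32$. An algorithm that returns $\mathcal D_\tau(Y)$ has cost at least $n+r$. If it makes only one call, that call has order at least $2n$. Both bounds are attained.*

*Proof.* The first bound is Theorem 2 with $b=2$, and Algorithm 1 attains it.

Suppose that there is a single call, of order less than $2n$. In Section 3.3, the initial cell then has $t\le1$. If it stays whole, it meets both classes, contrary to Lemma 2. Otherwise Lemma 5 splits it into two free cells. One of them contains at least 16 indices with $\sigma_i>\tau$. That cell is live, which again contradicts Lemma 2.

To attain order $2n$, reduce $Y$ to a square matrix by a QR factorization, and merge the two calls in (1) into one block diagonal call. □

**Corollary 2** *Fix a rule satisfying (2). For all sufficiently large $n$, the least worst-case number of calls of order at most $n$ that computes $\mathcal F$ is $\lceil\log_2\beta\rceil$.*

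*Proof.* Theorem 1 gives the upper bound. For the lower bound, put $\pi_j=2^{\chi_j}/\beta$ and choose counts with $|n_j-\pi_jn|\le1$. The matrices with these counts form a nonempty open set, which contains generic ones.

Optimal lengths in (3) satisfy $\ell_j\le b-1$. The entropy bound $\sum_j\pi_j\ell_j\ge-\sum_j\pi_j\log_2\pi_j$ says that $\sum_j\pi_j(\ell_j+\chi_j)\ge\log_2\beta$. Hence $H+s\ge n\log_2\beta-b^2$. For large $n$, this exceeds $n(\lceil\log_2\beta\rceil-1)$ and Theorem 2 applies. □

Table 1: Optimal number of calls of order at most $n$, for large $n$.

| Rule | $b$ | $\beta$ | Calls |
|---|---|---|---|
| Hard thresholding | 2 | 2 | 1 |
| SVT, or clipping from above | 2 | 3 | 2 |
| Firm thresholding [14] | 3 | 4 | 2 |
| Clipping to $[\tau_1,\tau_2]$, $0<\tau_1<\tau_2$ | 3 | 5 | 3 |
| SCAD thresholding [13] | 4 | 6 | 3 |

### 3.5 Approximate algorithms

A formula might contain a small parameter and become exact only in the limit. We show that this does not lower the cost. The proof treats the parameter as an infinitesimal, as is usual in algebraic complexity [6]. Here we count every step, including the free ones, and a $q$th root counts as $q$ steps.

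**Theorem 3** *Let $\mathcal U\subset\mathbb R^{m\times n}$ be a nonempty open set on which the counts $n_j$ are constant and at least $2^{2b+1}$. For every $k$ there is an $\epsilon>0$, depending on $f$, $\mathcal U$ and $k$, with the following property. Every algorithm that takes at most $k$ steps and costs less than $H+s$ throughout $\mathcal U$ has error greater than $\epsilon$ at some $Y\in\mathcal U$.*

*Proof.* Otherwise there is a sequence of such algorithms whose errors tend to zero uniformly on $\mathcal U$. Up to the values of the constants, there are finitely many computation trees with these bounds. So we may assume that only the constants vary.

Let ${}^*\mathbb C$ be a nonprincipal ultrapower of $\mathbb C$. Its bounded elements form a valuation ring $\mathcal O$, whose residue map is the limit along the ultrafilter. Let $\mathbb F'\subset{}^*\mathbb C$ be generated by the sequences of constants and the data of $f$. Its residue field $\mathbb F$ is a countable subfield of $\mathbb R$. Choose $Y\in\mathcal U$ generic over $\mathbb F$. Then $K'=\mathbb F'(Y)$ has residue field $\mathbb F(Y)$ [12, Section 2.2].

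Along the ultrafilter, the runs on $Y$ follow one path. Their values define elements of ${}^*\mathbb C$ that are algebraic over $K'$. Take a finite Galois extension $L/K'$ inside ${}^*\mathbb C$ as in Section 3.1, and let $\Gamma_0$ be the subgroup preserving $L\cap\mathcal O$.

The residue extension of a finite Galois extension is normal, and this subgroup maps onto its automorphism group [12, Section 5.2]. The roots $\pm\sigma_i$ are distinct and equal to their own residues. So Lemma 1 gives (5).

The construction of the groups $\Gamma$ is algebraic and applies unchanged. An element $\gamma$ of the final group fixes the output, which differs from $\mathcal F(Y)$ by an infinitesimal. Since $\gamma$ preserves infinitesimals, $\gamma\mathcal F(Y)-\mathcal F(Y)$ is infinitesimal. Its entries are ordinary numbers, because $\gamma$ fixes $Y$ and the data of $f$ and permutes the $\pm\sigma_i$. Hence $\gamma$ fixes $\mathcal F(Y)$.

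Lemma 2 and Section 3.3 now show that the common path costs at least $H+s$, a contradiction. □

Theorem 3 gives no rate. For SVT we can give one in a narrower model, using the standard fact that an operation at most doubles the degree [18]. A *matrix program* starts from $Y$ and $I$ and works with $n\times n$ matrices. It may use transposes, products, inversions, and linear combinations whose coefficients depend on $Y$ in any way.

**Theorem 4** *Let $g\ge2^{k+3}$ be odd and $n=3g$. Let $Y$ be diagonal with entries $\tau(a+i/g)$, where $a\in\{-3,-\frac12,2\}$ and $0\le i<g$. Consider a matrix program with at most $k$ products or inversions and one polar decomposition of a nonsingular matrix. Its output differs from $\mathcal D_\tau(Y)$ by at least $\tau\exp(-22\cdot2^k)$ in the spectral norm.*

*Proof.* Take $\tau=1$, and let $\epsilon$ be the error. All matrices in the run are diagonal, and the polar factor assigns a sign to each position.

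On the positions with a given sign, all computed matrices are rational functions of the entry of $Y$. They have a common denominator that does not vanish at those entries. A product or inversion at most doubles the largest degree among the numerators and this denominator. So the output there is $p/q$, with $\deg p,\deg q\le2^k$.

The entries form three groups, on which the targets are $x+1$, $0$ and $x-1$. Two groups have the same majority sign. Call their targets $h_1,h_2$, and take $p/q$ for that sign.

Put $M=2^k+1$, so that $g\ge4M$. In each of the two groups, take every $\lceil g/(4M)\rceil$th entry of majority sign. This gives at least $M+1$ nodes, at least $1/(4M)$ apart. Let $\|\cdot\|$ be the maximum norm on $[-3,3]$. By Lagrange interpolation, a polynomial of degree at most $M$ has norm at most $\lambda$ times its maximum on either set of nodes, where

$$\lambda=\sum_{i=0}^M\frac{(24M)^M}{i!\,(M-i)!}\le(48e)^M.$$

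Therefore $\|p-h_lq\|\le\lambda\epsilon\|q\|$ for $l=1,2$, and $\|(h_1-h_2)q\|\le2\lambda\epsilon\|q\|$. Since $|h_1-h_2|\ge\frac12$ on the nodes, one more interpolation gives $\|q\|\le4\lambda^2\epsilon\|q\|$. Thus $\epsilon\ge1/(4\lambda^2)\ge e^{-11M}\ge\exp(-22\cdot2^k)$. □

On this input, the polar decomposition $Y=WZ$ followed by Newton's iteration for $\operatorname{sign}(Z/\tau-I)$ reaches error $\tau\epsilon$ with $\log_2\log(1/\epsilon)+O(1)$ operations. The bound on $k$ is therefore sharp up to an additive constant.

## 4 Conclusion and Discussion

We have found the exact cost of reducing SVT to polar decompositions, for generic inputs with $32\le r\le n-32$. The two calls of order $n$ in [8] can be replaced by calls of orders $n$ and $r$, and their total order cannot be reduced further. For general rules with large classes, a Huffman tree is optimal among all algorithms in the model.

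Theorem 2 also separates SVT from the SVD. Given the SVD, every rule can be evaluated for free. Apply the theorem with $f_j(x)=jx$ and rational breakpoints that give $b$ classes of nearly equal size. For $n\ge b\,2^{2b+1}$, the SVD of a generic matrix then costs at least $(n-b)\log_2b$. Since $b$ is arbitrary, its cost is superlinear in $n$, while that of SVT is at most $2n$.

Our cost measures the calls only and is not a running time. Algorithm 1 forms $Y^TY$, and we make no claim about its numerical stability or practical speed. It would be useful to know whether cost $n+r$ can be reached by a provably stable method, and what the optimum is when a call of order $N$ is charged $N^3$. We have not tried to optimize the constant $2^{2b+1}$.
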